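# The Laplacian Detachment Transition in Modular Networks with Polynomially Large Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network whose modules share a large mean degree $d$, a planted mode of strength $\mu$ gives the adjacency matrix and the normalized Laplacian an informative eigenvector once $\mu^2>d$. The ordinary Laplacian has no band edge, and its transition has been expected to depend on the number of nodes $N$. Here we prove that it takes place at $\mu^2=d\log d$, in the following sense. We consider stochastic block models with a fixed number of macroscopic blocks, equal expected degrees $N^\varepsilon\le d\le N^{1-\varepsilon}$, and strengths $O(\sqrt{d\log d})$. A constant factor below the threshold, no Laplacian eigenvector has a nonvanishing overlap with the planted mode. A constant factor above it, for all assortative strengths outside a resonant set of vanishing density, the mode is carried by boundedly many isolated eigenvalues, which we locate to within $o(1)$. For two blocks there is exactly one, and its eigenvector has overlap tending to one. These eigenvalues occupy gaps which open inside the band because degrees are integers. While $\mu^2$ stays a constant factor below $2d\log N$, polynomially many uninformative eigenvalues lie beneath them.

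---

Diffusion, consensus and linearized synchronization on a network are generated by the Laplacian $L=D-A$, where $A$ is the adjacency matrix and $D$ the diagonal matrix of degrees $d_i$. A division into modules is a normal mode of these processes only if some eigenvector of $L$ is aligned with it. For the other standard operators it is known when this happens. With homogeneous blocks of large mean degree $d$, the adjacency, modularity and normalized Laplacian matrices all acquire an isolated eigenvalue at $\mu^2=d$ [1,2], through the usual transition of spiked random matrices [3]. The nonbacktracking matrix and the Bethe Hessian reach the same threshold at bounded degree [4].

Peixoto [1] found the Laplacian to be the exception. Its limiting band is unbounded [5], and he observed that the tails break into fringes, interleaved with isolated eigenvalues. He located the transition by following the smallest nonzero eigenvalue, and concluded that it depends on system size. The recovery theorems for $L$ that we know of also use its lowest eigenvectors, and need $\mu^2$ of order at least $d\log N$ [6]. Without planted structure, a local law is known within $O(\sqrt d)$ of the band center [7], and the extreme eigenvalues are understood for dense graphs [8] and for certain degrees below $\log N$ [9]. These results leave open what happens to a planted mode with $d\ll\mu^2<2d\log N$, which falls inside the tail of the band.

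In this work we determine the transition for polynomially large degrees. It occurs at $\mu^2=d\log d$, with no dependence on $N$. The planted mode has the same energy as the states of nodes with degree near $d-\mu$, and a node has on average about $\sqrt d\,e^{-\mu^2/2d}$ neighbors of any one such degree. When this number is large, those states form a continuum into which the mode decays, as in Fermi's golden rule. When it is small, they form bounded clusters. Since degrees are integers, the cluster eigenvalues then lie near a set of measure zero, and the mode survives in the gaps.

*Model and results.—* Fix $B\ge2$ and $0<\varepsilon\le1/2$. The $N$ nodes are divided into $B$ blocks of size at least $\varepsilon N$. Distinct nodes are joined independently with probability $p_{ij}=p+\Pi_{ij}$, where $p=d/N$ and the entries of the symmetric matrix $\Pi$ depend only on the blocks of $i$ and $j$. We assume throughout that
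$$N^\varepsilon\le d\le N^{1-\varepsilon},\qquad \Pi\mathbf 1=0,\qquad\|\Pi\|\le\mu_c/\varepsilon,\qquad\text{where }\mu_c=\sqrt{d\log d}.\tag{1}$$
Thus every expected degree is $d+o(1)$, $|\Pi_{ij}|\le C\mu_c/N$, and $\log d\asymp\log N$. We put $v=d(1-p)$. All parameters except $B$ and $\varepsilon$ may depend on $N$, while the constants $c,C$ do not. "With high probability" (w.h.p.) means with probability tending to one, and a random $o(1)$ tends to zero in probability.

Let $\mathcal U$ be the space of vectors that are constant on blocks and orthogonal to $\mathbf 1$. A *planted mode of strength $\mu$* is a unit vector $u\in\mathcal U$ with $\Pi u=\mu u$. We write
$$\bar A=A-p\mathbf 1\mathbf 1^T-\Pi,\qquad L_0=D-\bar A,\qquad L+p\mathbf 1\mathbf 1^T=L_0-\Pi.\tag{2}$$
Adding $p\mathbf 1\mathbf 1^T$ to $L$ only moves the trivial eigenvalue from $0$ to $d$. The weight of $u$ in a set $J$ of eigenvalues is $\nu_u(J)=\|1_J(L)u\|^2$. It satisfies
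$$\mathbb E\int(\lambda-d+\mu)^2\,\nu_u(d\lambda)=\mathbb E\|(D-d-\bar A)u\|^2\le Cd.\tag{3}$$

**Theorem 1.** *Assume (1), and let $u$ be a planted mode with $|\mu|\le(1-\varepsilon)\mu_c$. Then $\sup_J\nu_u(J)=o(1)$, where $J$ ranges over all unions of at most $d^{\varepsilon/100}$ unit intervals. In particular, the largest overlap of $u$ with a unit eigenvector of $L$ tends to zero.*

For $\mu\ge(1+\varepsilon)\mu_c$, let $k_0=\lceil d-(\mu+\mu_c)/2\rceil$, and let $P_k$ be the $\mathrm{Bin}(N-1,p)$ distribution. Define $\omega<k_0$ and $\lambda_*$ by
$$Q(\omega)\equiv\sum_{k\ge k_0}\frac{P_k}{k-\omega}=\frac1\mu,\qquad\lambda_*=\omega-\frac v\mu+2.\tag{4}$$
This is a truncated binomial version of the self-consistent equations of Ref. [1], with an additional shift by 2. The function $Q$ increases from $0$ to $\infty$, so $\omega$ is unique. Bounded convergence gives $\mu Q(d-s\mu)\to1/s$ and $\mu^2Q'(d-s\mu)\to1/s^2$, uniformly for $s$ near 1. Hence both $\omega$ and $\lambda_*$ equal $d-\mu+o(\mu)$.

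Let $m=\lceil11/\varepsilon^2\rceil$. Let $\Theta$ be the set of eigenvalues of all matrices $D'-A'$, where $D'$ is an integer diagonal matrix and $A'$ is the adjacency matrix of a graph with at most $m$ nodes.

**Theorem 2.** *Assume (1). Let $\mu\ge(1+\varepsilon)\mu_c$ be an eigenvalue of $\Pi$ of multiplicity $r$, and suppose that $\operatorname{dist}(\omega,\Theta)\ge\delta$ for a fixed $\delta>0$. Then w.h.p.:*

1. *$L$ has at most $B-1$ eigenvalues in $J_*=[\lambda_*-\delta/2,\lambda_*+\delta/2]$.*
2. *Every planted mode of strength $\mu$ has weight $1-o(1)$ on eigenvalues equal to $\lambda_*+o(1)$.*
3. *If the distance from $\mu$ to the other eigenvalues of $\Pi$ diverges, then $J_*$ contains exactly $r$ eigenvalues, and $1_{J_*}(L)$ is within $o(1)$ in norm of the projection on $\ker(\Pi-\mu)$.*

**Corollary 3.** *Assume (1). There is a set $\mathcal E$ of resonant strengths, meeting every unit interval in measure $o(1)$, with the following property. A planted mode with $\mu\ge(1+\varepsilon)\mu_c$ and $\mu\notin\mathcal E$ has weight $1-o(1)$ on at most $B-1$ eigenvalues, all equal to $\lambda_*+o(1)$. In particular, for $B=2$ the maximum over unit eigenvectors $\psi$ of $L$ satisfies, in probability,*
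$$\max_\psi\,(u^T\psi)^2\to\begin{cases}0,&|\mu|\le(1-\varepsilon)\sqrt{d\log d},\\ 1,&\mu\ge(1+\varepsilon)\sqrt{d\log d},\ \ \mu\notin\mathcal E.\end{cases}$$

We derive these statements from three lemmas, which are proved in the Supplemental Material. Throughout, $\eta=d^{\varepsilon/10}$.

*Merging with the band.—* We write $X\prec Y$, or $X=O_\prec(Y)$, if for all fixed $\kappa,K>0$ and large $N$ we have $|X|\le N^\kappa Y$ with probability at least $1-N^{-K}$. Take
$$z=E+\mathrm i\eta,\qquad|E-d|\le(1-\varepsilon/2)\mu_c,\qquad G=(L-z)^{-1},\qquad f=Gu.\tag{5}$$
Using the cavity method [10], we show that almost the whole norm of $f$ is noise.

Fix a node $i$. Let $a=(A_{ij})_{j\ne i}$, let $L^{(i)}$ be the Laplacian of the graph without $i$, and let $u^{(i)}$ be the restriction of $u$. Define
$$R=(L^{(i)}-z)^{-1},\quad R'=(L^{(i)}+\operatorname{diag}a-z)^{-1},\quad h=Ru^{(i)},\quad\Omega_i=z+\tfrac vN\operatorname{Tr}R,$$
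and set $h_i=0$. The objects $R,h,\Omega_i$ are independent of $a$. Schur's formula gives
$$G_{ii}=\frac1{d_i-z-a^TR'a},\qquad f_i=G_{ii}X_i,\qquad X_i=u_i+a^TR'u^{(i)}.$$
We compare $f$ with the noise vector $y_i=q_i\xi_i$, using the notation
$$q_i=\frac1{d_i-\Omega_i},\qquad\xi_i=\sum_j(a_j-p_{ij})h_j,\qquad\zeta_i=\sum_jp_{ij}(1-a_j)h_j.$$
For a function $\Phi$ of $a$, and for $a_j=0$, let $\partial_j\Phi=\Phi(a+e_j)-\Phi(a)$. A star denotes complex conjugation.

**Lemma 1.** *Uniformly in $i$ and $E$:*

(a) $G_{ii}=q_i[1+O_\prec(\eta^{-1})]$ *and* $\frac vN\sum_i|q_i|^2=1+O_\prec(\eta^{-1})$.

(b) $\|f-h\|\prec\|f\|/\eta$ *and* $\zeta_i\prec\sqrt p\,\|f\|$.

(c) *For both $\Phi=\xi_i$ and $\Phi=X_i$,*
$$\sum_jp_{ij}(1-a_j)h_j^*\,\partial_j\Phi=\tfrac vN\|f\|^2[1+O_\prec(\eta^{-1})].$$

*Proof of Theorem 1.* All variables here are bounded by powers of $N$, and $\|f\|\ge1/(3N)$. We may therefore take expectations in Lemma 1 at the cost of factors $N^{o(1)}$, which we hide in the symbol $\lesssim$. Put $\mathcal N=\mathbb E\|f\|^2$.

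Bernoulli variables satisfy $\mathbb E[(a_j-p_{ij})\Phi]=p_{ij}\mathbb E[(1-a_j)\partial_j\Phi]$. Hence, for any function $w$ of the degree, which may also depend on the graph without $i$,
$$\begin{aligned}\mathbb E[w(d_i)\xi_i^*\Phi]={}&\mathbb E\Big[w(d_i+1)\sum_jp_{ij}(1-a_j)h_j^*\partial_j\Phi\Big]\\&+\mathbb E\big[(w(d_i+1)-w(d_i))\,\zeta_i^*\Phi\big].\end{aligned}\tag{6}$$
Choose $w(k)=|k-\Omega_i|^{-2}$. Since $\operatorname{Im}\Omega_i\ge\eta$, we have $w(k+1)/w(k)=1+O(\eta^{-1})$. We sum over $i$ and use Lemma 1 and the Cauchy–Schwarz inequality. For $\Phi_i=\xi_i$ or $\Phi_i=X_i$, this gives
$$\Big|\mathbb E\sum_iy_i^*q_i\Phi_i-\mathcal N\Big|\lesssim\frac1\eta\Big[\mathcal N+\Big(\mathcal N\,\mathbb E\sum_i|q_i\Phi_i|^2\Big)^{1/2}\Big].$$
The first choice yields $|\mathbb E\|y\|^2-\mathcal N|\lesssim\mathcal N/\eta$. Since $q_iX_i=f_i[1+O_\prec(\eta^{-1})]$, the second yields the same estimate for $\mathbb E\sum_iy_i^*f_i$. Therefore
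$$\mathbb E\|f-y\|^2\lesssim\mathcal N/\eta.\tag{7}$$

Now use Eq. (6) with $\Phi=1$ and $w(k)=u^Th/(k-\Omega_i^*)$. It gives
$$\big|\mathbb E[(u^Th)\,y_i^*]\big|\lesssim\eta^{-1}\,\mathbb E\big[\sqrt p\,|q_i|\,\|f\|^2\big].$$
We multiply by $u_i$, sum over $i$, and replace $u^Th$ by $u^Tf$ using (b). Since $\sum_i|u_i|\sqrt p\,|q_i|\prec1$, the result is $|\mathbb E[(u^Tf)(u^Ty)^*]|\lesssim\mathcal N/\eta$. Together with Eq. (7),
$$\mathbb E|u^Tf|^2\lesssim\eta^{-1/2}\,\mathbb E\|f\|^2.\tag{8}$$

Let $J$ be an interval of length $\eta$ in the window (5). For $E\in J$ we have $\operatorname{Im}u^Tf\ge\nu_u(J)/2\eta$, so $\nu_u(J)^2\le4\eta\int_J|u^Tf|^2dE$. Also $\eta\int_{\mathbb R}\|f\|^2dE=\pi$. Integrating Eq. (8) over the window therefore gives $\mathbb E\sup_J\nu_u(J)^2\lesssim\eta^{-1/2}$. Thus w.h.p. every such $J$ has weight at most $\eta^{-1/5}=d^{-\varepsilon/50}$. By Eq. (3), the total weight outside the window is $o(1)$. ∎

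*Detachment between the fringes.—* Now let $\mu\ge(1+\varepsilon)\mu_c$, so that $\mu^2\asymp d\log N$. We first remove the low-degree states by raising their energies. Choose a function $\phi$ with
$$\phi(k)=k\ \ (k\ge k_0),\qquad\phi\ge k_0-\tfrac14(\mu-\mu_c),\qquad0\le\phi'\le1,\qquad|\phi''|\le C/\mu,$$
and let $\tilde G(\lambda)=(\phi(D)-\bar A-\lambda)^{-1}$. Since w.h.p. $\|\bar A\|\le C\sqrt d$, we have $\|\tilde G(\lambda)\|\le C/\mu$ for $|\lambda-\lambda_*|\le1$. To place an eigenvalue within a gap of width of order one, we need $\tilde G$ to precision $o(\mu^{-2})$.

**Lemma 2.** *At $\lambda=\lambda_*$, for unit vectors $u,u'\in\mathcal U$, w.h.p.*
$$u^T\tilde Gu'=\Big(\frac1\mu+\frac2{\mu^2}\Big)u^Tu'-\frac2{\mu^3}u^T\Pi u'+o(\mu^{-2}),$$
$$\|\mu\tilde Gu-u\|=o(1),\qquad N^{-1}\operatorname{Tr}\tilde G=\mu^{-1}+O(\mu^{-2}).$$

We then restore the low-degree states. Let $T$ be the $k_0$-core, that is, the largest set of nodes inducing a subgraph of minimum degree at least $k_0$. Let $S$ be its complement. Define
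$$G_T=((L_0)_{TT}-\lambda)^{-1},\qquad\Sigma=(L_0)_{SS}-\lambda-\bar A_{ST}G_T\bar A_{TS},\qquad\Psi=\begin{pmatrix}G_T\bar A_{TS}\\ I_S\end{pmatrix}.$$
Let $W$ be the diagonal matrix on $S$ with entries $w_i=1+|d_i-\omega|$.

**Lemma 3.** *W.h.p. $\|W\|\le C\mu$, and there is a graph on $S$, with adjacency matrix $A^\circ$ and components of at most $m$ nodes, such that the following holds. Uniformly in $\lambda=\lambda_*+t$ with $|t|\le1$, and in unit vectors $u\in\mathcal U$,*
$$\big\|W^{-1/2}\big[\Sigma-(D_S-A^\circ-\omega-1-t)\big]W^{-1/2}\big\|=o(1),$$
$$\|\Psi W^{-1/2}\|\le C,\qquad\|W^{-1/2}\Psi^Tu\|=o(1/\mu).$$

Cores [11], atypical degrees [12] and small embedded trees [9] have all been used to describe extreme eigenvalues of sparse graphs. Here the coupling to the core shifts each level by about $\sqrt{d/\log d}$, which far exceeds the spacing of the fringes. The lemma shows that this shift is the same for all the nearby levels, up to $o(1)$.

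*Proof of Theorem 2.* Let $|t|\le\delta/2$ and $M=D_S-A^\circ-\omega-1-t$. The set $\Theta$ is invariant under integer shifts, so $\|M^{-1}\|\le2/\delta$. Since $D_S-\omega-M$ is bounded, we also have $\|WM^{-1}\|\le C$. The symmetric matrix $W^{1/2}M^{-1}W^{1/2}$ is similar to $WM^{-1}$, so it is bounded too. By Lemma 3, $\Sigma$ is invertible and $\|W^{1/2}\Sigma^{-1}W^{1/2}\|\le C$. Hence $L_0$ has no eigenvalue in $J_*$. As $\Pi$ has rank at most $B-1$, Eq. (2) proves statement 1.

The matrices $L_0$ and $\phi(D)-\bar A$ differ only in their $SS$ block. With $G_0=(L_0-\lambda)^{-1}$, block inversion gives
$$G_0-\tilde G=\Psi\,(\Sigma^{-1}-\tilde G_{SS})\,\Psi^T.$$
Moreover $\|W^{1/2}\tilde G_{SS}W^{1/2}\|\le C$. For unit vectors $u,u'\in\mathcal U$ and $\lambda\in J_*$, Lemma 3 therefore gives
$$\|(G_0-\tilde G)u\|=o(\mu^{-1}),\qquad u^T(G_0-\tilde G)u'=o(\mu^{-2}).\tag{9}$$
Let $\Pi u=\mu u$ and $\psi=\mu G_0(\lambda_*)u$. By Lemma 2 and Eq. (9), $\|\psi-u\|=o(1)$, and the projection of $\psi$ on $\mathcal U$ is $u+o(1/\mu)$. Thus
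$$(L_0-\Pi-\lambda_*)\psi=\mu u-\Pi\psi=o(1).$$
The spectral theorem now gives statement 2.

Finally, let $\psi$ be a unit eigenvector with eigenvalue $\lambda\in J_*$, so that $\psi=G_0(\lambda)\Pi\psi$. Let $P$ be the projection on $\mathcal U$. Lemma 2, Eq. (9) and the bound $\|\tilde G(\lambda)-\tilde G(\lambda_*)\|\le C\mu^{-2}$ give
$$\psi=\Pi\psi/\mu+o(1),\qquad(\mu-\Pi)P\psi=O(1).$$
Under the hypothesis of statement 3, $\psi$ is therefore within $o(1)$ of $\ker(\Pi-\mu)$. There can be at most $r$ such orthonormal vectors, and statement 2 supplies at least $r$. ∎

*Resonant strengths and the lowest eigenvalues.—* To prove Corollary 3 we first show that the countable set $\Theta$ is closed. Take a convergent sequence in $\Theta$. Along a subsequence, the graph is fixed, each entry of $D'$ is constant or diverges, and the unit eigenvectors converge. The limit vector vanishes wherever $D'$ diverges. The limit point is thus an eigenvalue of a principal submatrix, and lies in $\Theta$.

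It follows that the measure per period of the $\delta$-neighborhood of $\Theta$ tends to zero with $\delta$. Changing $k_0$ by one changes $Q$ by $o(\mu^{-2})$, by Eq. (S4) below, and $Q'=[1+o(1)]\mu^{-2}$. Hence $\omega(\mu+s)=\omega(\mu)-s+o(1)$ uniformly for $|s|\le1$.

Theorem 2 holds along every sequence of parameters, and so holds uniformly for each fixed $\delta$. We may therefore let $\delta_N\to0$ sufficiently slowly, and take
$$\mathcal E=\{\mu\in[(1+\varepsilon)\mu_c,\ \mu_c/\varepsilon]:\operatorname{dist}(\omega(\mu),\Theta)<\delta_N\}.$$
Together with Theorem 1, this proves the corollary. ∎

The transition cannot be seen at the bottom of the spectrum. Suppose that $\mu\le(1-\varepsilon)\sqrt{2d\log N}$. W.h.p. at least $N^c$ nodes have degree below $d-(1-\varepsilon/2)\sqrt{2d\log N}$ (Sec. I below). By Eq. (2) and Weyl's inequality, at least $N^c-B$ eigenvalues of $L$ lie below this value plus $C\sqrt d$. By Eq. (3), their total weight is $o(1)$. The eigenvalues of Theorem 2 lie above all of them.

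As an example, take the planted partition model with $B$ equal blocks and a fraction $\varrho>1/B$ of internal edges. It has $\mu=d(\varrho B-1)/(B-1)$, with multiplicity $B-1$. For the adjacency matrix the transition occurs when $[(B-1)/(\varrho B-1)]^2$ equals $d$ [1,2]. For the Laplacian, under (1) and away from resonant strengths, it occurs when this quantity equals $d/\log d$.

In summary, for block models with equal and polynomially large expected degrees, the Laplacian loses a planted mode below $\mu^2=d\log d$, and retains it above this point for all but a vanishing fraction of assortative strengths in the range (1). We have not determined what happens at resonant strengths. We expect the mode to dissolve again when it crosses a sufficiently dense fringe, but do not prove this. Our results also do not cover disassortative modes above the threshold, unequal expected degrees, or degrees outside the range (1).

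---

# Supplemental Material

## I. CONCENTRATION AND DEGREE COUNTS

The events in this section hold with probability at least $1-N^{-K}$ for any fixed $K$, with $C$ depending on $K$. We write $\|\cdot\|_F$ for the Frobenius norm.

Consider a symmetric matrix with independent centered entries bounded by one, whose variances sum to at most $\sigma^2$ in each row. Its norm exceeds $C\sigma+t$ with probability at most $Ne^{-ct^2}$ [13]. With Chernoff's bound, this gives
$$\|\bar A\|\le C\sqrt d,\qquad\Big|\sum_{j\in V}(A_{ij}-p)\Big|\le C\mu_c\quad\text{for every node $i$ and block $V$}.\tag{S1}$$

Let $a$ have independent Bernoulli entries with means $\pi_j\le2p$, and put $\bar a=a-\pi$. For a fixed vector $x$ and a fixed symmetric matrix $M$,
$$|x^T\bar a|\le C\|x\|,\tag{S2}$$
$$\Big|\bar a^TM\bar a-\sum_j\pi_j(1-\pi_j)M_{jj}\Big|\le C\sqrt{p\log N}\,\|M\|_F+C\|M\|\log N.\tag{S3}$$

For Eq. (S2), note that at most $\log^2N$ coordinates have $|x_j|>\|x\|/\log N$. Since $p\le N^{-\varepsilon}$, at most $C$ of these have $a_j=1$. Bernstein's inequality handles the other coordinates.

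In Eq. (S3), Bernstein's inequality handles the diagonal. The tails of the off-diagonal part are bounded, up to constants, by those of $\bar a^TM^{\rm off}\bar a'$, where $a'$ is an independent copy of $a$ [14]. Applying Eq. (S2) to each row gives $\|M^{\rm off}\bar a'\|\le C\|M\|_F$ and $\|M^{\rm off}\bar a'\|_\infty\le C\|M\|$. Bernstein's inequality in $a$ completes the proof.

Next consider a sum of independent Bernoulli variables with mean $\bar k$ and variance $[1+o(1)]d$. By exponential tilting and the local central limit theorem, it takes an integer value $k=\bar k+O(\mu_c)$ with probability $d^{-1/2+o(1)}e^{-(k-\bar k)^2/2d}$. Set $k_1=d-(1+\varepsilon/4)\mu_c$. Using Chernoff's bound for smaller $k$, we obtain
$$\max_{k\le k_1}\mathbb P(d_i=k)\le\frac1{\eta^2d},\qquad\mathbb P(d_i\le k_1)\le\frac1{\eta^2\sqrt d}.\tag{S4}$$
Both bounds remain true after conditioning on a bounded number of entries of $A$.

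For lower bounds, fix a set of $\lfloor N/\log N\rfloor$ nodes and reveal the edges inside it. All internal degrees are within $o(\mu_c)$ of their means, and the external degrees are independent. The local estimate and Chernoff's bound give
$$\#\{i:d_i=k\}\ge\eta^2N/d\quad\text{for all integers $k$ with }|k-d|\le(1-\varepsilon/3)\mu_c.\tag{S5}$$
Summing the local estimate over $k$, the same argument gives at least $N^c$ nodes of degree below $d-(1-\varepsilon/2)\sqrt{2d\log N}$.

## II. CAVITY ESTIMATES: PROOF OF LEMMA 1

Let $n$ be the set of neighbors of $i$, let $\pi=\mathbb Ea$, and put $\Lambda=\operatorname{Im}\Omega_i/\eta\ge1$. We have $\|R\|,\|R'\|\le1/\eta$. The Ward identity $\|Re_j\|^2=\operatorname{Im}R_{jj}/\eta$ gives $p\|R\|_F^2\le2\Lambda$.

Since $R\mathbf 1=-\mathbf 1/z$ and $\|\pi-p\mathbf 1\|\prec\sqrt p$, we have $\|R\pi\|\prec1/\eta$ and $\pi^TR\pi\prec1$. Bernstein's inequality, and Eq. (S2) applied to the rows of $R$, now give
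$$\sum_{j\in n}\|Re_j\|^2\prec\Lambda,\qquad\|Ra\|_\infty\prec\eta^{-1},\qquad\|(Ra)_n\|^2\prec\Lambda.\tag{S6}$$

*Part (a).* We have $\pi_j(1-\pi_j)=v/N+O(\mu_c/N)$. Hence Eq. (S3) gives $a^TRa=\Omega_i-z+O_\prec(\sqrt\Lambda)$. The identity
$$R'=R-R_{\cdot n}(1+R_{nn})^{-1}R_{n\cdot}$$
and Eq. (S6) show that $a^T(R'-R)a$, $\operatorname{Tr}(R'-R)$ and $\|(R'a)_n\|^2$ are all $O_\prec(\Lambda)$. Also $|\operatorname{Tr}G-\operatorname{Tr}R'|=|(G^2)_{ii}/G_{ii}|\le1/\eta$.

Put $\Omega=z+\frac vN\operatorname{Tr}G$ and $\Gamma=\operatorname{Im}\Omega$. We have shown that $\Omega-\Omega_i\prec\operatorname{Im}\Omega_i/\eta$. Therefore $\Lambda=(\Gamma/\eta)[1+O_\prec(\eta^{-1})]$, and
$$G_{ii}^{-1}=d_i-\Omega_i+O_\prec(\Gamma/\eta).$$
This proves the first claim of (a). It also gives $G_{ii}\prec1/\Gamma$ and $\operatorname{Im}G_{ii}=\Gamma|q_i|^2[1+O_\prec(\eta^{-1})]$. Summing over $i$,
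$$\frac vN\sum_i|q_i|^2=\Big(1-\frac\eta\Gamma\Big)[1+O_\prec(\eta^{-1})].\tag{S7}$$

By the Cauchy–Schwarz inequality, $|\Omega-z|\le2\sqrt d$. So Eq. (S5) applies to every integer within $\Gamma$ of $\operatorname{Re}\Omega$, and there are at least $\Gamma$ such integers. The nodes with these degrees contribute at least $c\eta^2/\Gamma$ to the left side of Eq. (S7). Hence $\Gamma\ge c\eta^2$, which completes (a). This is the step that requires $E$ to be closer to $d$ than $\mu_c$.

*Part (b).* Equation (S1) gives $\|(L^{(i)}-z)u^{(i)}\|\prec\sqrt d$. As $\|u^{(i)}\|^2=h^T(L^{(i)}-z)u^{(i)}$, it follows that $d^{-1/2}\prec\|h\|$. Using $\mathbf 1^Th=u_i/z$ and Eq. (S2), we get $a^Th\prec\|h\|$ and
$$\zeta_i=\sum_j\pi_j(1-\pi_j)h_j-\sum_j\pi_j\bar a_jh_j\prec\sqrt p\,\|h\|.$$

Let $h'=R'u^{(i)}=h-R'(\operatorname{diag}a)h$, extended by zero at $i$. Then $\|h'-h\|\le\|h\|/\eta$, and
$$X_i=u_i+a^Th-(R'a)_n^Th_n\prec\sqrt\Lambda\,\|h\|.$$
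Moreover $f=h'+X_iGe_i$, and $\|Ge_i\|^2=\operatorname{Im}G_{ii}/\eta\prec1/(\Gamma\eta)$. Thus $\|f-h\|\prec\|h\|/\eta$, which proves (b).

Since $h_i=0$ and $i$ is arbitrary, we also have $\|f\|_\infty\prec\|f\|/\eta$, and hence $\|h\|_\infty\prec\|h\|/\eta$.

*Part (c).* We have $\partial_j\xi_i=h_j$ and $p_{ij}=\frac vN[1+O(\eta^{-1})]$. Bernstein's inequality gives
$$\|h_n\|^2\prec p\|h\|^2+\|h\|_\infty^2\prec\|h\|^2/\eta.$$
This proves (c) for $\xi_i$.

For $X_i$, the rank-one resolvent formula gives
$$\partial_jX_i=h'_j\,\frac{1-s_j}{1+R'_{jj}},\qquad s_j=(R'a)_j.$$
It is therefore enough to show that $s_j\prec1/\eta$. By Schur's formula, $R'_{jj}=G_{jj}-G_{ii}s_j^2\prec(1+|s_j|^2)/\Gamma$. The identity $R'=R-R'(\operatorname{diag}a)R$, the Ward identity and Eq. (S6) then give
$$|s_j|\le|(Ra)_j|+\|R'e_j\|\,\|(Ra)_n\|\prec(1+|s_j|)/\eta.$$
Hence $s_j\prec1/\eta$. ∎

## III. THE REGULARIZED RESOLVENT: PROOF OF LEMMA 2

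We interpolate from the Erdős–Rényi graph by replacing $\Pi$ with $s\Pi$, $0\le s\le1$, both in the edge probabilities and in $\bar A$. The quantities $\mu$, $\phi$ and $\lambda_*$ stay fixed.

On the event (S1), all resolvents in this section have norm at most $C/\mu$. We add $\mathrm iN^{-3}$ to $\lambda_*$, and suppress this in the notation. It has no effect at the stated precision, and makes the complement of (S1) negligible in every expectation.

Let $x,x'$ be deterministic vectors with entries $O(N^{-1/2})$. In this section we write $f=\tilde Gx$, $f'=\tilde Gx'$ and $F=x^T\tilde Gx'$. All estimates are uniform in $s,x,x'$. From $\mu\tilde G-I=\tilde G(\mu+\lambda_*-\phi(D)+\bar A)$ and $|\phi(d_i)-d|\le|d_i-d|$, we obtain
$$\mathbb E\|\mu f-x\|^2=o(1),\qquad\mathbb E\|\mu\tilde G-I\|_F^2=o(N).\tag{S8}$$
This proves the second claim of the lemma.

Let $\nabla_{ij}F$ be the value of $F$ with the edge $ij$ minus its value without that edge. Put
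$$\chi_i=\phi(d_i+1)-\phi(d_i),\qquad\rho_{ij}=|f_i|^2+|f_j|^2+|f_i'|^2+|f_j'|^2,$$
$$E_{ij}=\chi_ie_ie_i^T+\chi_je_je_j^T-e_ie_j^T-e_je_i^T.$$
A resolvent expansion, using $|\phi''|\le C/\mu$ when the edge is present, gives
$$\nabla_{ij}F=-f^TE_{ij}f'+f^TE_{ij}\tilde GE_{ij}f'+O\big((\mu^{-2}+A_{ij}\mu^{-1})\rho_{ij}\big).\tag{S9}$$

*Fluctuations.* Fix $i$, and let $a$ and $\bar a$ be the off-diagonal parts of the $i$th rows of $A$ and $\bar A$. Let $R'$ now be the resolvent of the minor of $\phi(D)-\bar A$ without $i$. Let $R$ be the same resolvent with the edges to $i$ omitted from the degrees. Then $R$ is independent of $a$, and $R'-R=-R'E_0R$ for a diagonal matrix $0\le E_0\le\operatorname{diag}a$.

Schur's formula reads $f_i=\tilde G_{ii}(x_i+\bar a^TR'x)$. Since $\|\bar a\|\le C\sqrt d$,
$$|f_i|\le\frac C\mu\Big[N^{-1/2}+|\bar a^TRx|+\Big(\sum_ja_j|(Rx)_j|^2\Big)^{1/2}\Big].$$
The last two terms have fourth moments at most $Cp\mu^{-4}$. Since $|\nabla_{ij}F|\le C\rho_{ij}$, the Efron–Stein inequality gives
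$$\operatorname{Var}F\le Cd\sum_i\mathbb E(|f_i|^4+|f_i'|^4)\le\frac C{\mu^4}\Big(\frac dN+\frac{d^2}{\mu^4}\Big)=o(\mu^{-4}).\tag{S10}$$

*Dependence on $s$.* We have
$$\frac{\partial}{\partial s}\mathbb EF=\sum_{i<j}\Pi_{ij}\,\mathbb E\nabla_{ij}F-\mathbb E f^T\Pi f'.$$
Because $\Pi\mathbf 1=0$, the first term of Eq. (S9) sums to $f^T\Pi f'+O(1/(N\mu))$, and cancels the last term above. The error term of Eq. (S9) contributes $O(\mu^{-3}+p\mu^{-2})$.

The sum of the second terms is a bilinear form in $f,f'$ of norm at most $C$. By Eq. (S8), we may replace $f,f'$ in it by $x/\mu,x'/\mu$. We may then replace each $\chi_i$ by 1, by Eq. (S4), and each $2\times2$ block of $\tilde G$ by $I/\mu$, by Eq. (S8). Each replacement costs $o(\mu^{-2})$ in expectation. Hence
$$\frac{\partial}{\partial s}\mathbb EF=\frac2{\mu^3}\sum_{i<j}\Pi_{ij}(x_i-x_j)(x'_i-x'_j)+o(\mu^{-2})=-\frac{2\,x^T\Pi x'}{\mu^3}+o(\mu^{-2}).\tag{S11}$$

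Let $g$ be the value of $\mathbb E\tilde G_{11}$ at $s=0$. Averaging Eqs. (S10) and (S11) over $x=x'\in\{\pm N^{-1/2}\}^N$ shows that, for every $s$,
$$\mathbb E\,|N^{-1}\operatorname{Tr}\tilde G-g|=o(\mu^{-2}).\tag{S12}$$

*The value at $s=0$.* By permutation symmetry, all off-diagonal entries of $\mathbb E\tilde G$ are equal, and so they are $O(1/(N\mu))$. Thus $\mathbb E\,u^T\tilde Gu'=g\,u^Tu'+o(\mu^{-2})$ for unit vectors $u,u'\in\mathcal U$.

To find $g$, write $\tilde G_{ii}^{-1}=\phi(d_i)+p-\lambda_*-\bar a^TR'\bar a$. Replacing $R'$ by $R$ costs $O(d/\mu^2)=o(1)$. Given $R$, the form $\bar a^TR\bar a$ has mean $\frac vN\operatorname{Tr}R$ and variance at most $Cp\|R\|_F^2=o(1)$. Also $|\operatorname{Tr}R-\operatorname{Tr}\tilde G|\le C(d\mu^{-2}+\mu^{-1})$. With Eq. (S12), this gives $\mathbb E|\bar a^TR'\bar a-vg|=o(1)$.

Since $vg=o(\mu)$, all denominators are at least $c\mu$, and so
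$$g=\mathbb E\frac1{\phi(d_i)-\lambda_*-vg}+o(\mu^{-2})=Q(\lambda_*+vg)+o(\mu^{-2}).$$
The last step uses Eq. (S4). By Eq. (4), $\lambda_*+vg=\omega+2+v(g-1/\mu)$. As $Q'=[1+o(1)]\mu^{-2}$ and $v/\mu^2\to0$, we conclude that
$$g=\mu^{-1}+[2+o(1)]\mu^{-2}.$$
Equations (S10)–(S12) now give the first and third claims. ∎

## IV. THE LOW-DEGREE NODES: PROOF OF LEMMA 3

*Geometry.* Let $S_1=\{i:d_i\le k_1\}$, with weights $w_i=1+|d_i-\omega|$, and put $\ell=\log N$. Equation (S1) gives $w_i\le C\mu$. By Eq. (S4) and Markov's inequality, w.h.p.
$$p\sum_{i\in S_1}w_i^{-1}\le\eta^{-1},\qquad p|S_1|\le\sqrt d/\eta.\tag{S13}$$
W.h.p. we also have, for every node $x$,
$$\sum_{i\in S_1}\frac{A_{xi}}{w_i}\le C,\qquad\sum_{i\in S_1,\ w_i>\ell}\frac{\ell A_{xi}}{w_i}\le C,\qquad\sum_{i\in S_1}\frac{\eta A_{xi}}{\sqrt d}\le C.\tag{S14}$$

To prove Eq. (S14), note that each sum has terms in $[0,1]$. If such a sum is at least an integer $k$, then the $k$th elementary symmetric polynomial of its terms is at least one. Conditionally on the edges among $x$ and $k$ other nodes, the degrees of those $k$ nodes are independent. By Eq. (S4), the polynomial therefore has mean at most $\eta^{-k}$. A large fixed $k$ allows a union bound over $x$.

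Similarly, the expected number of trees on $m+1$ nodes that all have $w_i\le\ell$ is at most $N\eta^{-m}\to0$. We let $A^\circ$ consist of the edges between nodes with $w_i\le\ell$. Its components then have at most $m$ nodes.

By Eq. (S14), the complement of $S_1$ induces minimum degree at least $k_1-C\sqrt d/\eta\ge k_0$. Hence $S\subset S_1$. Nodes with $w_i\le\ell$ have degree below $k_0$, and so belong to $S$.

The Cauchy–Schwarz inequality and the first two bounds of Eq. (S14) give $\|W^{-1/2}(A_{SS}-A^\circ)W^{-1/2}\|\le C\ell^{-1/2}$. The centering is controlled by Eq. (S13), so
$$\|W^{-1/2}(\bar A_{SS}-A^\circ)W^{-1/2}\|=o(1).\tag{S15}$$

*Conditioning on the core.* Let $\mathcal G$ record the set $T$, the graphs induced on $T$ and on $S$, and the number of neighbors that each node of $S$ has in each block of $T$.

A set $T$ is the $k_0$-core exactly when two conditions hold: it induces minimum degree at least $k_0$, and every nonempty $S'\subset S$ contains a node with fewer than $k_0$ neighbors in $T\cup S'$. Both conditions, and the probability of the graph, depend only on the recorded data. Given $\mathcal G$, the neighborhoods of the nodes of $S$ in the blocks of $T$ are therefore independent uniform subsets of the prescribed sizes.

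For $x\in T$ and $l\in S$, let $\pi_{xl}=\mathbb E[A_{xl}|\mathcal G]$ and $b_{xl}=A_{xl}-\pi_{xl}$. By Eqs. (S1), (S13) and (S14), w.h.p. $\pi_{xl}=p+O(\mu/N)$. The columns $b_l$ are conditionally independent and centered, with covariance at most $CpI$. They obey Eqs. (S2) and (S3), because each is a Bernoulli vector conditioned on an event of probability at least $N^{-B}$.

Let $C_{xl}$ be fixed matrices with dimensions at most $2N$. Then
$$\mathbb E\Big[\Big\|\sum_{x,l}b_{xl}C_{xl}\Big\|\,\Big|\,\mathcal G\Big]\le C\log N\,\big(\sigma+\max\|C_{xl}\|\big),\tag{S16}$$
$$\sigma^2=p\max\Big(\Big\|\sum C_{xl}C_{xl}^T\Big\|,\ \Big\|\sum C_{xl}^TC_{xl}\Big\|\Big).$$
Indeed, passing to sampling with replacement can only increase the mean of a convex function of the sum [15]. For independent samples, Eq. (S16) is the matrix Bernstein inequality [16].

Take $\lambda=\lambda_*$ for now. The resolvent $G_T$ still depends on $b$, through the degrees. Define
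$$\Delta=\operatorname{diag}\Big(\sum_lb_{xl}\Big),\qquad\hat G=(G_T^{-1}-\Delta)^{-1}.$$
Then $\hat G$ is determined by $\mathcal G$, and the core property gives $\|\hat G\|,\|G_T\|\le C/\mu$. Bernstein's inequality gives $\|\Delta\|^2\le C\eta^{-1}\sqrt d\log N=o(\mu)$. As in Eq. (S8), $\|\mu\hat G-I\|_F^2=o(N)$. We will use the expansion
$$G_T=\hat G-\hat G\Delta\hat G+\hat G\Delta G_T\Delta\hat G.\tag{S17}$$

*The coupling matrix.* Let $Z=bW^{-1/2}$ and $Y=\hat GZ$, and denote the rows of $Y$ by $y_x$. By Eq. (S13),
$$\|\bar A_{TS}W^{-1/2}-Z\|_F^2\le C\mu^2/(\eta d)=o(1).\tag{S18}$$
Write $|Z|$ for the matrix of absolute values. W.h.p.
$$\big\|\,|Z|\,\big\|\le C\sqrt d,\qquad|Y_{xl}|\le\frac C{\mu\sqrt{w_l}},\qquad\|y_x\|^2\le\frac{C\log N}{\mu^2}.\tag{S19}$$

The first bound follows from the Cauchy–Schwarz inequality, since $\sum_l|b_{xl}|/w_l\le C$ and $\sum_x|b_{xl}|\le Cd$. The second is Eq. (S2). For the third, apply Bernstein's inequality to the independent terms $Y_{xl}^2$, truncated at $C\mu^{-2}$, whose means sum to at most $C\mu^{-2}$. In particular $\|Y\|\le C\sqrt d/\mu=o(1)$.

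*Off-diagonal terms.* We decouple with a random subset [17]. Let $H$ be a uniformly random subset of $S$, and let $P_H$ be the corresponding coordinate projection. The off-diagonal part of $Z^T\hat GZ$ equals $4\,\mathbb E_H[P_HY^TZP_{H^c}]$.

Condition on the columns in $H$, and suppose that they satisfy Eq. (S19). This event depends only on those columns, and it is implied by Eq. (S19) for the full matrix. Apply Eq. (S16) to the other columns, with $C_{xl}=w_l^{-1/2}P_Hy_xe_l^T$. By Eq. (S13),
$$\sigma^2\le\max\Big(p\|YP_H\|^2\sum_lw_l^{-1},\ p\|YP_H\|_F^2\Big)\le C/\eta,$$
and $\max\|C_{xl}\|\le C/\sqrt d$. Hence the off-diagonal part of $Z^T\hat GZ$ has norm $o(1)$.

*Feedback through the degrees.* It suffices to treat each $u$ in an orthonormal basis of $\mathcal U$. Let $\hat Y$ be $Y$ with the additional column $\mu\hat Gu_T$, and denote its rows by $\hat y_x$. Then $\|\hat Y\|\le C$. We claim that
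$$\|Y^T\Delta\hat Y\|=o(1).\tag{S20}$$
The $(i,j)$ entry of this matrix is $\sum_l\sum_xY_{xi}b_{xl}\hat Y_{xj}$.

First take the terms with $l\in\{i,j\}$. They are formed from $(b\circ Y)^T\hat Y$, $Y^T(b\circ Y)$ and the diagonal of the latter, where $\circ$ is the entrywise product. By Eq. (S19),
$$\|b\circ Y\|\le C\mu^{-1}\big\|\,|Z|\,\big\|=o(1).$$

For the remaining terms, keep only the columns of $Y$ in $H$, together with the additional column, and keep only $l\notin H$ in $\Delta$. Averaging over $H$ reproduces these terms with a factor $1/4$ on the diagonal and in the additional column, and a factor $1/8$ elsewhere. Their norm is thus at most a constant times the mean norm of the restricted matrix.

We apply Eq. (S16) as before, with $C_{xl}=y_x\hat y_x^T$ restricted to the retained columns. Equations (S13) and (S19) give
$$\sigma^2\le Cp|S|\max_x\|P_Hy_x\|^2\le C/\sqrt d,\qquad\max\|C_{xl}\|\le C/\sqrt d.$$
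This proves Eq. (S20).

The last term of Eq. (S17) contributes $\|Y^T\Delta G_T\Delta\hat Y\|\le C\|\Delta\|^2/\mu=o(1)$. Also $\mathbb E[\|\mu Z^T\hat Gu_T\|^2\,|\,\mathcal G]\le C/\eta$. Collecting these bounds,
$$Z^TG_TZ=\operatorname{diag}\big(w_l^{-1}b_l^T\hat Gb_l\big)+o(1),\qquad\|Z^TG_Tu_T\|=o(1/\mu).\tag{S21}$$

*The common shift.* Let $M=\hat G-I/\mu$, so that $\|M\|_F=o(\sqrt N/\mu)$. We first check that $p\operatorname{Tr}M=o(1)$, by comparing traces in three steps.

- Lemma 2 gives $p(\operatorname{Tr}\tilde G-N/\mu)=o(1)$.
- The matrix $\tilde G-(G_T\oplus0)$ has rank at most $|S|$ and norm at most $C/\mu$, and $p|S|/\mu=o(1)$.
- By Eq. (S17), $p\operatorname{Tr}(\hat G-G_T)=p\operatorname{Tr}(\hat G^2\Delta)+O(d\|\Delta\|^2\mu^{-3})$. The error is $o(1)$, and the first term is conditionally centered with variance at most $Cp^3|S|N\mu^{-4}=o(1)$.

Now apply Eq. (S3), recalling that $\mu^2\asymp d\log N$ and $\pi_{xl}=p+O(\mu/N)$. Simultaneously for all $l$,
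$$b_l^TMb_l=\tfrac vN\operatorname{Tr}M+o(1)=o(1).$$
Since the block counts are prescribed,
$$\|b_l\|^2=\sum_x\pi_{xl}(1-\pi_{xl})=d_l-dp+o(\mu).$$
Using $\omega=d-\mu+o(\mu)$, we find
$$b_l^T\hat Gb_l=\frac{v+d_l-d}\mu+o(1)=\frac v\mu-1+o(w_l).\tag{S22}$$

*Conclusion.* We have $\lambda_*+v/\mu-1=\omega+1$. Equations (S15), (S18), (S21) and (S22) therefore give the estimate for $\Sigma$ at $t=0$. The two estimates for $\Psi$ follow from Eqs. (S18), (S19) and (S21), together with $\|W^{-1/2}u_S\|^2\le C/(\eta d)=o(\mu^{-2})$.

Finally, changing $\lambda$ by at most one changes $G_T$ by $O(\mu^{-2})$, and $\|\bar A_{TS}W^{-1/2}\|\le C\sqrt d$. The weighted error in $\Sigma$ thus changes by $O(d/\mu^2)=o(1)$, and $\Psi W^{-1/2}$ changes by $O(\sqrt d/\mu^2)=o(1/\mu)$. All the estimates are therefore uniform in $|t|\le1$. ∎
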